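# Block-Trimmed GMM Estimators: Optimal Rates for Model Selection and Estimation under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the consistency and oracle results of Caner and Zhang (2009) for GMM with $q$ moment conditions and $p$ parameters, of which $s\le\bar s$ are nonzero. The data are i.i.d. The moment functions need only a covariance bound and may be discontinuous. The population moments are strongly identified in sparse directions and smooth of order $k>1$ at the true value.

On a parameter set of bounded radius, consistency holds if $\bar s\log(ep/\bar s)(n+q)=o(n^2)$, so $q$ may far exceed $n$. If $p\to\infty$, $q+\bar s\log p=o(n)$ and the radius is polynomial in $p$, the true model is selected once its coefficients exceed a constant times $\sqrt{\log p/n}+(s/n)^{k/2}$. If also $s^k=o(n^{k-1})$ and the second moments are regular, the estimator has the efficient oracle limit. Gaussian lower bounds show that the consistency condition, the order of the signal strength and the bound on $s$ cannot be improved. The estimators trim blocks of data instead of penalizing, and they require exhaustive search.

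## 1 Model

We observe independent copies $X_1,\dots,X_n$ of $X$. A known measurable function $g$ with values in $\mathbb R^q$ satisfies

$$m(\beta_0)=0,\qquad m(\beta)=Eg(X,\beta).$$

The parameter space $B_p\subset\mathbb R^p$ is compact, lies in the ball of radius $R\ge1$ about the origin, and contains the unit ball about $\beta_0$. We set $g=0$ outside $B_p$. The model, including $p,q,R$, may change with $n$. All norms are Euclidean or operator norms. Put

$$A=\{j:\beta_{0j}\ne0\},\qquad s=|A|,\qquad \eta=\min_{j\in A}|\beta_{0j}|.$$

An upper bound $\bar s\in\{1,\dots,p\}$ for $s$ is known, and $\bar s=p$ is allowed. Write

$$H=\bar s\log(ep/\bar s),\qquad n_*=n^2/(n+q).$$

Caner and Zhang (2009), following Zou and Zhang (2009), add ridge and adaptive lasso penalties to the GMM criterion. Our estimators rest on a different operation. Cut a batch of $N$ observations into $K\le N$ blocks of length $\lfloor N/K\rfloor$. For a set $S$ of blocks, let $\bar g_S(\beta)$ be the average of $g(X_i,\beta)$ over those blocks. For a real function $F$ of $S$, define

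$$\operatorname{Trim}F=\min_{|\tilde S|\ge3K/4}\ \max_{S\subseteq\tilde S,\ |S|\ge K/2}F(S).\tag{1}$$

If $F(S_1,\dots,S_M)$ depends on $M$ disjoint batches, $\operatorname{Trim}F$ means that (1) is applied to $S_M$, then to $S_{M-1}$, and so on down to $S_1$.

Call a vector *sparse* if it has at most $4\bar s$ nonzero entries. Assumptions 1–3 concern the points $\beta=\beta_0+\delta\in B_p$ with $\delta$ sparse. The constants $0<b\le1\le B$ and $k>1$ are fixed and known.

**Assumptions**

1. For every unit vector $u$, $\operatorname{Var}(u'g(X,\beta))\le B^2(1+\|m(\beta)\|)^2$.

2. $\|m(\beta)\|\ge b\min(\|\delta\|,1)$.

3. Let $\ell=\lceil k\rceil-1$. There are symmetric $j$-linear maps $G^{(j)}$, each of norm at most $B$ on any set of at most $4\bar s$ coordinates, such that
$$\Big\|m(\beta)-\sum_{j=1}^{\ell}G^{(j)}[\delta,\dots,\delta]\Big\|\le B\|\delta\|^k\quad\text{if }\|\delta\|\le1.$$

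4. (Needed only for asymptotic normality.)

   (i). $\Omega=Eg(X,\beta_0)g(X,\beta_0)'\succeq b^2I$. The variables $(u'g(X,\beta_0))^2$ are uniformly integrable over $n$ and unit vectors $u$.

   (ii). For unit $u$, and $\delta$ supported on $A$ with $\|\delta\|\le1$,
$$E\big(u'g(X,\beta_0+\delta)-u'g(X,\beta_0)\big)^2\le\omega(\|\delta\|),$$
where $\omega$ is a fixed nondecreasing function with $\omega(0+)=0$.

Positive constants $c,C,C_0,\dots$ depend only on $b,B,k$. Put $G=G^{(1)}$ and $\nu=\min(k-1,1)$. For sparse $\delta$ with $\|\delta\|\le1$, the variances in Assumption 1 are at most $C$, and

$$b\|\delta\|\le\|G\delta\|\le B\|\delta\|,\qquad\|m(\beta)\|\le C\|\delta\|,\qquad\|m(\beta)-G\delta\|\le C\|\delta\|^{1+\nu}.\tag{2}$$

Assumptions 2 and 3 are quantitative forms of the identification and Jacobian conditions in Caner and Zhang (2009). We drop their two uniform laws of large numbers, the differentiability of $g$, and the restrictions $p\le q$ and $p=n^\alpha$. For consistency we also drop $q/n\to0$. As in the fixed-dimensional theory of Pakes and Pollard (1989), only the population moments are smooth.

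An example is instrumental variable quantile regression, where $g=Z(1\{Y\le D'\beta\}-\tau)$. Assumption 1 holds if $\|EZZ'\|$ is bounded. By the Cauchy–Schwarz inequality, Assumption 3 then holds if $E|D'v|^{2k}$ is bounded for sparse unit $v$ and the conditional distribution function of $Y$ given $(D,Z)$ has bounded Hölder norm of order $k$. Identification has to be assumed.

The oracle theorems of Leng and Tang (2012), Fan and Liao (2014), Chang, Chen and Chen (2015) and Chang, Tang and Wu (2018) use smooth moment functions with more than two finite moments. Belloni et al. (2018) allow very large $q$, but require identification in the maximum norm of $m$, which is stronger than identification in its Euclidean norm.

Two lemmas explain why second moments are enough. The first uses the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) applied to random vectors. Looking for a set whose large subsets all behave well is the resilience idea of Steinhardt, Charikar and Valiant (2018); see also Diakonikolas, Kane and Pensia (2020). The second lemma applies this idea to the *output* of a nonlinear procedure with several stages. This controls the noise in directions that the statistician does not know.

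**Lemma 1.** Let $\xi_1,\dots,\xi_K$ be independent vectors in $\mathbb R^D$ with $E\xi_j\xi_j'\preceq\sigma^2I$. Fix $v$ with $\|v\|\le1$, and $z\ge1$. With probability at least $1-(7/z)^{K/2}$ there is a set $S^*$, $|S^*|\ge3K/4$, such that the average over any $S\subseteq S^*$ with $|S|\ge K/2$ satisfies

$$|v'\bar\xi_S|\le z\sigma,\qquad\|\bar\xi_S\|\le z\sigma\sqrt{2(1+D/K)}.\tag{3}$$

**Proof of Lemma 1.** We may take $z\ge7$ and, after rescaling, $\sigma=1/z$. We accept or reject the indices in order. Let $\Sigma_j$ be the sum of $\xi_i\xi_i'$ over the accepted $i\le j$. We maintain

$$\Sigma_j\prec(D+j)I,\qquad\operatorname{tr}\big((D+j)I-\Sigma_j\big)^{-1}\le1,\tag{4}$$

which holds for $j=0$. At step $j$ put $T=((D+j)I-\Sigma_{j-1})^{-1}$. Since $(x+1)^{-1}+(x+1)^{-2}\le x^{-1}$ for $x>0$, we have $\operatorname{tr}T+\operatorname{tr}T^2\le1$. Accept $j$ if

$$\xi_j'T\xi_j+\frac{\xi_j'T^2\xi_j}{\operatorname{tr}T^2}+(v'\xi_j)^2<1.$$

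A rejection preserves (4). After an acceptance, $\xi_j'T\xi_j<1$ gives the first part of (4). By the Sherman–Morrison formula, the new trace is

$$\operatorname{tr}T+\frac{\xi_j'T^2\xi_j}{1-\xi_j'T\xi_j}\le\operatorname{tr}T+\operatorname{tr}T^2\le1.$$

By Markov's inequality, each rejection has conditional probability at most $3/z^2$. So at least $K/4$ rejections occur with probability at most $2^K(3/z^2)^{K/4}\le(7/z)^{K/2}$.

Let $S^*$ be the accepted set. Each of its members has $|v'\xi_j|<1$. For unit $u$, also $(u'\bar\xi_S)^2\le u'\Sigma_Ku/|S|\le2(D+K)/K$. Q.E.D.

**Lemma 2.** Take $M$ batches with $K$ blocks each. For every $i\le M$ and every history $(S_1,\dots,S_{i-1})$, let $v_i,\xi_{i1},\dots,\xi_{iK}$ be random vectors in $\mathbb R^D$. Suppose that, given the first $i-1$ batches, $v_i$ is fixed with $\|v_i\|\le1$, and the $\xi_{ij}$ are independent with second moment matrices at most $\sigma_i^2I$.

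Call $(S_1,\dots,S_M)$ *good* if, for every $i$, $|S_i|\ge K/2$ and (3) holds for $v_i$, $\sigma_i$ and the average of the $\xi_{ij}$ over $S_i$. If $|F-\theta|\le\tau$ at every good sequence, then

$$P\big(|\operatorname{Trim}F-\theta|>\tau\big)\le(7\cdot4^M/z)^{K/2}.$$

**Proof of Lemma 2.** Consider first one batch. Suppose $|S^*|\ge3K/4$ and $|F(S)-\theta|\le\tau$ for all $S\subseteq S^*$ with $|S|\ge K/2$. Taking $\tilde S=S^*$ in (1) gives $\operatorname{Trim}F\le\theta+\tau$. Taking $S=\tilde S\cap S^*$ gives $\operatorname{Trim}F\ge\theta-\tau$.

There are at most $2^{MK}$ histories. By Lemma 1, each has its own set $S^*$, except on an event of the stated probability. Now apply the previous paragraph for $i=M,M-1,\dots,1$. It shows that the partly trimmed value is within $\tau$ of $\theta$ at every history whose steps so far are good. The empty history gives the claim. Q.E.D.

## 2 Consistency

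From two batches of size $N$, each with $K$ blocks, form

$$Q(\gamma,\beta)=\operatorname{Trim}\big[\bar g_{S_1}(\gamma)'\bar g_{S_2}(\beta)\big].$$

Let $\Theta$ be the set of points of $B_p$ with at most $\bar s$ nonzero entries. Fix $t\ge1$ and put $N=\lfloor n/4\rfloor$. The estimator has two steps, each with its own pair of batches. The small constants $h,\varepsilon$ and the large constant $C_1$ are chosen in the proof.

First, $\hat\beta_1$ minimizes $Q(\beta,\beta)$ over a maximal $\varepsilon$-separated subset $\mathcal G_1$ of $\Theta$, with $K=\lceil\log|\mathcal G_1|+t\rceil$.

Second, take $K=\lceil C_1(H+t)\rceil$ and $r=\sqrt{K(N+q)}/N$. Let $\mathcal G_2$ be a maximal $r$-separated subset of $\{\beta\in\Theta:\|\beta-\hat\beta_1\|\le h\}$. Let $\mathcal V$ be a union of minimal $h$-nets of the unit spheres of all coordinate subspaces of dimension $\min(2\bar s,p)$. Define

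$$\hat\beta=\arg\min_{\beta\in\mathcal G_2}\ \max_{v\in\mathcal V}|Q(\hat\beta_1+hv,\beta)|.$$

**Theorem 1.** Under Assumptions 1–3, if $\bar s\log(epR/\bar s)+t\le cn_*$, then with probability at least $1-2e^{-t}$,

$$\|\hat\beta-\beta_0\|\le C\sqrt{\frac{H+t}{n}\Big(1+\frac qn\Big)}.$$

**Remarks.** Take $\bar s=p=n^\alpha$ with $0<\alpha<1$, and let $B_p$ be a cube of fixed side, as in Caner and Zhang (2009). Then $\hat\beta$ is consistent for $q=o(n^{2-\alpha}/\log n)$, whereas they work with $q=o(n)$. When $q=O(n)$, sparsity improves the rate from $\sqrt{p/n}$ to $\sqrt{H/n}$.

Products of independent sample moments go back to split-sample IV (Angrist and Krueger, 1995). For fixed $p$, consistency with many moments is studied by Chao and Swanson (2005) and Han and Phillips (2006). A median of blockwise products, as in Joly and Lugosi (2016), has an error term $K\sqrt q/N$. Trimming replaces it by $\sqrt{Kq}/N$, and this produces the optimal dependence on $H$.

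**Proof of Theorem 1.** Fix $\gamma,\beta$ covered by the assumptions. Put $\mu_1=m(\gamma)$ and $\mu_2=m(\beta)$, and write the two averages as $\mu_i+\bar\xi_i$. Their product differs from $\mu_1'\mu_2$ by

$$\mu_2'\bar\xi_1+(\mu_1+\bar\xi_1)'\bar\xi_2.$$

Apply Lemma 2 with $\sigma_i=C(1+\|\mu_i\|)\sqrt{K/N}$, taking for $v_1,v_2$ the directions of $\mu_2$ and $\mu_1+\bar\xi_1$. At a good sequence the difference is at most

$$z\sigma_1\|\mu_2\|+z\sigma_2\big(\|\mu_1\|+z\sigma_1\sqrt{2(1+q/K)}\big).$$

Since $K\le N$, with probability at least $1-(112/z)^{K/2}$,

$$|Q(\gamma,\beta)-\mu_1'\mu_2|\le Cz^2(1+\|\mu_1\|)(1+\|\mu_2\|)\sqrt{K(N+q)}/N.\tag{5}$$

*First step.* We have $|\mathcal G_1|\le e^H(3R/\varepsilon)^{\bar s}$. Use (5) with $z=112e^2$. If $c$ is small given $\varepsilon$, then with probability at least $1-e^{-t}$,

$$\big|Q(\beta,\beta)-\|m(\beta)\|^2\big|\le\varepsilon^2(1+\|m(\beta)\|^2)\quad\text{for all }\beta\in\mathcal G_1.$$

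Some grid point has $\|m(\beta)\|\le C\varepsilon$, so $\|m(\hat\beta_1)\|\le C\varepsilon$. By Assumption 2, we can choose $\varepsilon$, given $h$, so that $\|\hat\beta_1-\beta_0\|\le h^2$. We condition on the first two batches and work on this event.

*Second step.* For $\beta\in\mathcal G_2$, the vector $\delta=\beta-\beta_0$ has at most $2\bar s$ nonzero entries and $\|\delta\|\le2h$. If $\delta\ne0$, take $v\in\mathcal V$ within $h$ of $\delta/\|\delta\|$ in a common coordinate subspace. By (2),

$$m(\hat\beta_1+hv)=hG\delta/\|\delta\|+O(h^{1+\nu}),\qquad m(\beta)=G\delta+O(h^\nu\|\delta\|).$$

Their inner product is at least $h(b^2-Ch^\nu)\|\delta\|$. Fixing $h$ small, we obtain

$$c\|\delta\|\le\max_{v\in\mathcal V}|m(\hat\beta_1+hv)'m(\beta)|\le C\|\delta\|.\tag{6}$$

Put $x(\beta)=1+\|\delta\|/r$ and use (5) with $z=112e^2x(\beta)^{1/4}$. At most $e^H(5\cdot2^j)^{\bar s}$ grid points have $x(\beta)\in[2^j,2^{j+1})$, and $|\mathcal V|\le e^{CH}$. For large $C_1$, the total failure probability is at most

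$$e^{CH}\sum_{j\ge0}(5\cdot2^j)^{\bar s}e^{-K}2^{-jK/8}\le e^{-t}.$$

Outside this event, the criterion differs from the maximum in (6) by at most $Cr\sqrt{x(\beta)}$. Some grid point lies within $r$ of $\beta_0$, and its criterion is at most $Cr$. Hence $c(x(\hat\beta)-1)\le C\sqrt{x(\hat\beta)}$, which gives $x(\hat\beta)\le C$. Q.E.D.

## 3 Model Selection

We first estimate one linear combination of the parameters in a candidate model $U$. Let $1\le d=|U|\le2\bar s$, restrict $\beta$ to $\mathbb R^U$, and let $G_U$ be the corresponding columns of $G$. Fix $t\ge1$. We use disjoint batches of size $N$, and from now on

$$r=\sqrt{(d+t)/N}.$$

*The pilot.* From a first batch, compute the estimator of Theorem 1 with $p$ and $\bar s$ both replaced by $d$. Call it $\hat\beta_U$.

For a moment function $f$ with values in $\mathbb R^D$, put $\rho=\sqrt{(D+d+t)/N}$ and $K=\lceil(D+d)\log9+t\rceil$. Let the matrix $\hat G_f$ minimize

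$$\max_{u,v}\Big|u'\hat G_fv-\rho^{-1/2}\operatorname{Trim}\big[u'\bar f_S(\hat\beta_U+\rho^{1/2}v)\big]\Big|.\tag{7}$$

Here $u$ and $v$ range over $1/4$-nets of the unit spheres, of sizes at most $9^D$ and $9^d$. Compute $\hat G_g$ from a second batch and $\hat G_{\Pi g}$ from a third, where

$$\Pi=(\hat G_g'W\hat G_g)^{-1}\hat G_g'W,\qquad\Gamma=\hat G_{\Pi g}^{-1}\Pi.$$

In this section $W=I$. The inverse of a singular matrix is read as zero.

*The correction.* Take a complete $\ell$-ary tree with $L=\lceil2(k-1)/\nu\rceil$ levels and $M$ nodes. Number the nodes in post-order: the subtrees from left to right, then their parent. Each node has its own batch, cut into $K=\lceil t\rceil$ blocks. Its inputs $Y_1,\dots,Y_\ell$ are the outputs of its children, or $\ell$ copies of $\hat\beta_U$ at the bottom level. Given a set $S$ of its blocks, its output is

$$\sum_{\emptyset\ne J\subseteq\{1,\dots,\ell\}}c_J\big[\bar Y_J-\Gamma\bar g_S(\bar Y_J)\big],\qquad c_J=\frac{(-1)^{\ell-|J|}|J|^\ell}{\ell!},\tag{8}$$

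where $\bar Y_J$ is the average of the inputs indexed by $J$. Let $Y(S_1,\dots,S_M)$ be the output of the root. With $N=\lfloor n/(M+3)\rfloor$, define

$$\hat\theta_U(a)=\operatorname{Trim}\big[a'Y(S_1,\dots,S_M)\big].$$

**Theorem 2.** Under Assumptions 1–3, let $A\subseteq U$ and $q+d\log(eR)+t\le cn$. For every fixed unit vector $a\in\mathbb R^U$, with probability at least $1-Ce^{-t}$,

$$|\hat\theta_U(a)-a'\beta_0|\le C\Big(\sqrt{t/n}+(d/n)^{k/2}\Big).$$

We select a model by comparing candidates in pairs. Take an unordered pair $T_1\ne T_2$ of sets of size at most $\bar s$. Let $\Delta$ be their symmetric difference, $j=|\Delta|$ and $t=2j\log(5p)$. Let $w\in\mathbb R^\Delta$ minimize $\max_a|a'w-\hat\theta_{T_1\cup T_2}(a)|$, where $a$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^\Delta$ of size at most $5^j$. For a large constant $C_0$, put

$$\lambda=C_0\Big(\sqrt{\log p/n}+(|T_1\cap T_2|/n)^{k/2}\Big).$$

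Say that $T_1$ *beats* $T_2$ if

$$\sum_{i\in T_1\setminus T_2}(w_i^2-\lambda^2)>\sum_{i\in T_2\setminus T_1}(w_i^2-\lambda^2).\tag{9}$$

At most one candidate beats all the others. Call it $\hat A$, and put $\hat A=\emptyset$ if there is none.

**Theorem 3.** Under Assumptions 1–3, let $p\ge2$, $q+\bar s\log(pR)\le cn$ and

$$\eta\ge2C_0\Big(\sqrt{\log p/n}+(s/n)^{k/2}\Big).\tag{10}$$

Then $P(\hat A\ne A)\le C/p$.

**Remarks.** The selection argument of Caner and Zhang (2009) needs $\eta/\sqrt{p/n}\to\infty$; see their inequality (32). The right side of (10) is at most $C\sqrt{p/n}$, and $p$ enters only through its logarithm. The procedure uses neither $s$ nor $\eta$. The first term of (10) is familiar from Gaussian linear regression (Wainwright, 2009; Gao and Aragam, 2025). Estimation by pairwise tests follows Le Cam and Birgé (see Birgé, 2006).

The rate $n^{-1/2}+(d/n)^{k/2}$ is known for a given smooth functional of a mean (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Lin et al. (2024) correct smooth Z-estimators with sub-exponential tails when $d^{3/2}$ is small relative to $n$. Bonhomme et al. (2026) use independent copies and rooted trees to correct differentiable moment functions to any order. Formula (8) shares their use of independent copies, but replaces derivatives by the polar form of a polynomial (Ramshaw, 1989). For $\ell=2$ it is a half-sample jackknife.

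The main point of Theorem 2 is its exponential confidence under finite variance, since selection uses values of $t$ up to order $\bar s\log p$. Taking the median of $t$ estimators from disjoint subsamples would replace $d$ by $dt$. The robust mean estimator of Lugosi and Mendelson (2019) guarantees an error of order $\sqrt{(d+t)/n}$, which is too large for a single direction.

The proofs use two more lemmas.

**Lemma 3.** Let $A\subseteq U$ and $q+d\log(eR)+t\le cN$. Let $W$ be symmetric with eigenvalues in $[1/(2B^2),2/b^2]$. It may depend on data outside the third batch. With probability at least $1-Ce^{-t}$, we have $\|\hat G_g-G_U\|\le C((q+d+t)/N)^{\nu/4}$ and

$$\|\hat\beta_U-\beta_0\|\le Cr,\qquad\|\Gamma\|\le C,\qquad\|\Gamma G_U-I\|\le Cr^{\nu/2}.\tag{11}$$

**Proof of Lemma 3.** Theorem 1 gives the bound on $\hat\beta_U$. Let $f=Eg$ for a matrix $E$ of bounded norm that is fixed given the other batches. By Lemma 2 with $M=1$ and a union bound, all trimmed means in (7) are within $C\rho$ of $u'Em(\hat\beta_U+\rho^{1/2}v)$ with probability at least $1-e^{-t}$. By (2) and $r\le\rho$, the rescaled values are then within $C\rho^{\nu/2}$ of $u'EG_Uv$. An operator norm is at most twice its maximum over the two nets, so

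$$\|\hat G_f-EG_U\|\le C\rho^{\nu/2}.$$

Taking the identity for this matrix gives the bound on $\hat G_g$. For small $c$, it follows that $\|\Pi\|\le C$ and $\|\Pi G_U-I\|\le1/4$. Taking $\Pi$ gives $\|\hat G_{\Pi g}-\Pi G_U\|\le Cr^{\nu/2}\le1/4$. Hence $\|\hat G_{\Pi g}^{-1}\|\le2$, and (11) follows. Q.E.D.

Define the noise at node $i$ by

$$\bar\xi_i=\sum_Jc_J\Gamma\big[\bar g_{S_i}(\bar Y_J)-m(\bar Y_J)\big].\tag{12}$$

**Lemma 4.** Suppose that $A\subseteq U$, (11) holds and $r\le\bar r\le c$. There are matrices $\Lambda_i$, depending only on the model, the pilot and the outputs of nodes before $i$, with $\Lambda_M=I$ and the following properties.

(i). If all noises before node $i$ have norm at most $\bar r$, then the inputs of node $i$ lie within $C\bar r$ of $\beta_0$. If also $i<M$, then $\|\Lambda_i\|\le C\bar r^{\nu/2}$.

(ii). If all noises have norm at most $\bar r$, then

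$$\Big\|Y-\beta_0+\sum_{i=1}^M\Lambda_i\bar\xi_i\Big\|\le C\bar r^k.$$

**Proof of Lemma 4.** Let $P(y)=\sum_{j=0}^{\ell}P_j[y,\dots,y]$ be a polynomial with symmetric coefficients. Apply the polarization identity to the homogeneous polynomial $(y,x)\mapsto x^\ell P(y/x)$ at the points $(y_1,1),\dots,(y_\ell,1)$. This gives

$$\sum_Jc_JP(\bar y_J)=\sum_{j=0}^\ell\binom\ell j^{-1}\sum_{|J|=j}P_j[(y_i)_{i\in J}]=:P^\flat(y_1,\dots,y_\ell).\tag{13}$$

In particular $\sum_Jc_J=1$. The map $P^\flat$ is affine in each argument, and $P^\flat(y,\dots,y)=P(y)$.

Now take $P(y)=y-\Gamma\sum_jG^{(j)}[y,\dots,y]$ on $\mathbb R^U$. It has no constant term, its linear part has norm at most $Cr^{\nu/2}$, and its other coefficients are bounded. Define $y^{(0)}=\hat\beta_U-\beta_0$ and $y^{(l)}=P(y^{(l-1)})$. Then $\|y^{(l)}\|\le Cr^{1+l\nu/2}$, so $\|y^{(L)}\|\le Cr^k$.

By (2), (8) and induction over the $L$ levels, outputs stay within $C\bar r$ of $\beta_0$ as long as the noises are bounded by $\bar r$. Assumption 3 and (13) then show that the output of node $i$ is

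$$\beta_0+P^\flat(Y_1-\beta_0,\dots,Y_\ell-\beta_0)-\bar\xi_i+O(\bar r^k).$$

For a node $i$ at level $l$, counted from the bottom, let $e_i$ be its output minus $\beta_0+y^{(l)}$. Start from $P^\flat(y^{(l-1)},\dots,y^{(l-1)})=y^{(l)}$ and change the arguments one at a time, from left to right. This gives

$$e_i=\sum_{j\text{ child of }i}T_je_j-\bar\xi_i+O(\bar r^k),\tag{14}$$

with an empty sum at the bottom level. Here $T_j$ is the linear part of $P^\flat$ in the argument of child $j$. The earlier arguments are set to the centered outputs of the earlier siblings, and the later ones to $y^{(l-1)}$. Thus $\|T_j\|\le Cr^{\nu/2}+C\bar r\le C\bar r^{\nu/2}$.

Let $\Lambda_i$ be the product of the $T_j$ along the path from the root to $i$. In post-order, all earlier siblings of nodes on this path precede $i$. This proves (i), and iterating (14) proves (ii). Q.E.D.

**Proof of Theorem 2.** Condition on a pilot satisfying (11). Let $\xi_{ij}$ be the expression (12) for the single block $j$, replaced by zero if some input of node $i$ is farther than one from $\beta_0$. Given the earlier batches, these vectors are independent with second moment matrices at most $(CK/N)I$. Let $v_i=\Lambda_i'a$, replaced by zero if $\|\Lambda_i\|>1$.

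Apply Lemma 2 with $z=7\cdot4^Me^2$. Along a good sequence, each average has norm at most $\bar r=Cr$. By Lemma 4(i) and induction on $i$, neither replacement by zero occurs. Therefore $|a'\Lambda_i\bar\xi_i|\le C\sqrt{t/N}$ for all $i$. Lemma 4(ii) gives

$$|a'(Y-\beta_0)|\le C\big(\sqrt{t/N}+r^k\big)\le C\big(\sqrt{t/n}+(d/n)^{k/2}\big).$$

By Lemma 2, the same bound holds for $\hat\theta_U(a)-a'\beta_0$ with conditional probability at least $1-e^{-t}$. Q.E.D.

**Proof of Theorem 3.** It is enough to show that $A$ beats every other candidate $T$. The model $A\cup T$ is correctly specified and has dimension $|A\cap T|+j$. Since $j\le2\bar s$, Theorem 2 applies.

At most $p^j$ candidates differ from $A$ in $j$ places. So the bound of Theorem 2 holds for all candidates and all net directions, except with probability

$$C\sum_{j\ge1}p^j5^j(5p)^{-2j}\le C/p.$$

On that event, the error $e=w-\beta_{0,\Delta}$ has norm at most four times the largest error on the net. For large $C_0$,

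$$\|e\|\le C\Big(\sqrt{j\log p/n}+\big((|A\cap T|+j)/n\big)^{k/2}\Big)\le\lambda\sqrt j/2.$$

Since $|A\cap T|\le s$, condition (10) gives $\eta\ge2\lambda$. For $i\in A\setminus T$ we get $w_i^2\ge\beta_{0i}^2/2-e_i^2\ge2\lambda^2-e_i^2$. For $i\in T\setminus A$ we have $w_i^2=e_i^2$. The left side of (9) thus exceeds the right side by at least $j\lambda^2-\|e\|^2>0$. Q.E.D.

## 4 Oracle Property

For efficiency we give almost all observations to the root of the tree. For a model $U$ of size $d$, put

$$x=\frac{q+d\log(eR)}n+\frac{d^k}{n^{k-1}},\qquad t=x^{-\nu/(8k)},\qquad N=\Big\lfloor\frac n{(M+3)t}\Big\rfloor.$$

Use a fourth pilot batch with $K=\lceil q\log9+t\rceil$ blocks. For each $u$ in a $1/4$-net of size at most $9^q$, apply (1) to the averages of $(u'g(X_i,\hat\beta_U))^2$. Let $\hat\Omega$ be a symmetric matrix whose quadratic form is closest to these values, uniformly over the net.

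Set $W=\hat\Omega^{-1}$ and run (8) on whole batches, without trimming. Each node other than the root receives $N$ observations, and the root receives all that remain. Call the output $\tilde\beta_U$, and put $\tilde\beta_U=0$ if the construction cannot be carried out. The final estimator $\tilde\beta$ equals $\tilde\beta_{\hat A}$ on $\hat A$ and zero elsewhere. Let

$$V=(G_A'\Omega^{-1}G_A)^{-1},\qquad\hat V=(\hat G_g'\hat\Omega^{-1}\hat G_g)^{-1}.$$

**Theorem 4.** Under Assumptions 1–4 and (10), suppose that $s\ge1$, $p\to\infty$, $q+\bar s\log(pR)=o(n)$ and $s^k=o(n^{k-1})$. Then

(i). $P(\hat A=A)\to1$.

(ii). For every deterministic sequence of unit vectors $a\in\mathbb R^A$,

$$\frac{\sqrt n\,a'(\tilde\beta-\beta_0)}{\sqrt{a'Va}}\ \xrightarrow{d}\ N(0,1),$$

and the same holds with $\hat V$ in place of $V$.

**Remarks.** The matrix $V$ is the efficient GMM variance when $A$ is known and all $q$ moments are used. The theorem covers $s=n^\alpha$ for any $\alpha<1$, provided $k>1/(1-\alpha)$. Under its conditions, the right side of (10) has order $\sqrt{\log p/n}$.

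**Proof of Theorem 4.** Part (i) follows from Theorem 3. So it suffices to study the construction at the fixed set $U=A$. We have $x\to0$ and $t\to\infty$. Put $\bar r=r\sqrt t$, so that $\bar r^2\le Cst^3/n$. The choice of $t$ gives

$$\frac{q+s\log(eR)+t}N\le Cxt^2\to0,\qquad n\bar r^{2k}\le Cxt^{3k}\to0,\qquad\frac{n\bar r^\nu}N\le Cx^{\nu/2}t^{5/2}\to0.\tag{15}$$

*The weight matrix.* By Theorem 1, $\|\hat\beta_U-\beta_0\|\le Cr$ with probability tending to one. Condition on such a value. By Assumption 4(ii), $(u'g(X,\hat\beta_U))^2-(u'g(X,\beta_0))^2$ tends to zero in $L^1$, uniformly in $u$.

The block length diverges by (15). Hence, by uniform integrability, there is $\epsilon_n\to0$ such that each block average is within $\epsilon_n$ of $u'\Omega u$ with probability at least $1-\epsilon_n$. The probability that at least $K/4$ blocks fail for some $u$ in the net is at most $9^q2^K\epsilon_n^{K/4}\to0$.

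The first paragraph of the proof of Lemma 2 now gives $\|\hat\Omega-\Omega\|\le4\epsilon_n$ with probability tending to one. Lemma 3 and its proof then yield (11) with probability tending to one, and

$$\|\Gamma-\Gamma_0\|+\|\hat V-V\|\xrightarrow{p}0,\qquad\Gamma_0=VG_A'\Omega^{-1}.$$

*The expansion.* Suppose the noises before node $i$ are bounded by $\bar r$. Then $\bar\xi_i$ has conditional mean zero and covariance at most $(C/N)I$. So $\|\bar\xi_i\|>\bar r$ has conditional probability at most $C/t$. Thus Lemma 4(ii) applies with probability tending to one, and its remainder is $o(n^{-1/2})$ by (15).

For $i<M$, on the same event about earlier nodes, the conditional second moment of $a'\Lambda_i\bar\xi_i$ is at most $C\bar r^\nu/N=o(1/n)$. Therefore

$$a'(\tilde\beta_A-\beta_0)=-a'\bar\xi_M+o_p(n^{-1/2}).$$

Let $\bar g$ denote the average over the root batch, which has $n(1-o(1))$ observations. Since $\sum_Jc_J=1$, Assumption 4(ii) bounds the conditional second moment of $a'(\bar\xi_M-\Gamma\bar g(\beta_0))$ by $C\omega(C\bar r)/n$. That of $a'(\Gamma-\Gamma_0)\bar g(\beta_0)$ is at most $C\|\Gamma-\Gamma_0\|^2/n$. Hence

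$$\sqrt n\,a'(\tilde\beta_A-\beta_0)=-\sqrt n\,a'\Gamma_0\bar g(\beta_0)+o_p(1).$$

Finally, $\Gamma_0\Omega\Gamma_0'=V$ has eigenvalues bounded away from zero and infinity. Assumption 4(i) gives the Lindeberg condition. Q.E.D.

## 5 Lower Bounds

The next theorem shows that the preceding rates cannot be improved even for Gaussian data and infinitely differentiable $g$.

**Theorem 5.** Fix $k>1$. There are constants $b,B,c,C_2$ such that the following hold whenever $p\ge C_2$ and $q\ge C_2H$. Each part refers to a known function $g$ and a family of Gaussian distributions satisfying Assumptions 1–3.

(i). There is a family with $R=2$ in which every estimator has error at least $c\min(1,\sqrt{H/n_*})$ with probability at least $1/2$ under some member.

(ii). If $\bar s\le n$, there is a family with $R\le3\sqrt{\bar s}$ and
$$\eta\ge c\min\Big(1,\sqrt{\log p/n}+(\bar s/n)^{k/2}\Big)$$
in which every selector fails with probability at least $1/4$ under some member.

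(iii). Suppose $\bar s\le n$ and $\liminf\bar s^k/n^{k-1}>0$. There are families that also satisfy Assumption 4, with $R=3\sqrt{\bar s}$, $\eta\ge1/2$ and a known support of size $\bar s$, for which no estimator has the limit in Theorem 4(ii) along every sequence of members.

**Remarks.** These bounds apply to all estimators, including the adaptive elastic net. For bounded $R$, Theorems 1 and 5(i) identify $H(n+q)=o(n^2)$ as the exact condition for uniform consistency in this range of $p$ and $q$. We do not determine the optimal signal strength when $q/n\to\infty$, nor whether the rates can be attained in polynomial time.

The proof of (i) treats the Jacobian as a random effect, as Chamberlain and Imbens (2004) do. The random bump construction in (ii) and (iii) follows Nemirovski (2000) and Koltchinskii and Zhilova (2021).

**Proof of Theorem 5(i).** Let $B_p$ be the ball of radius 2, and let $\|\beta_0\|\le1$. Let $X$ be a $q\times(p+1)$ matrix equal to $\Xi$ plus independent standard normal noise, and put $g(X,\beta)=X(\beta',-1)'$.

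Let $w$ be the unit vector proportional to $(\beta_0',-1)'$. Draw the rows of $\Xi$ independently from $N(0,(I-ww')/q)$. Then $m(\beta)=G(\beta-\beta_0)$, where $G$ consists of the first $p$ columns of $\Xi$. The rows of $\sqrt q\,G$ have covariance between $I/2$ and $I$. By Gaussian concentration of singular values and a union bound, with probability at least $0.9$,

$$\|\delta\|/2\le\|G\delta\|\le2\|\delta\|\quad\text{for all $\delta$ with at most $5\bar s$ nonzero entries.}\tag{16}$$

Assumptions 1–3 hold under (16).

The sample mean is sufficient for $\Xi$. Under the mixture, its rows are independent and centered normal with covariance

$$(n^{-1}+q^{-1})(I-\kappa ww'),\qquad\kappa=n/(n+q).$$

The Kullback–Leibler divergence from the mixture with $\beta_0=0$ is therefore

$$\frac{q\kappa^2}{2(1-\kappa)}\cdot\frac{\|\beta_0\|^2}{1+\|\beta_0\|^2}\le\frac{n_*\|\beta_0\|^2}2.\tag{17}$$

The sparse Varshamov–Gilbert lemma gives at least $e^{c'H}$ vectors of norm $\epsilon$, with at most $\bar s$ nonzero entries and mutual distances at least $\epsilon/2$. Take $\epsilon$ to be a small multiple of $\min(1,\sqrt{H/n_*})$. By (17) and Fano's inequality, any rule misidentifies the vector with average probability at least $0.6$. Discarding the draws that violate (16) costs at most $0.1$. Q.E.D.

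**Proof of Theorem 5(ii) and (iii).** Apply the preceding argument to the $p$ vectors $\epsilon e_j$, where the $e_j$ are the coordinate vectors. Since $n_*\le n$, this proves (ii) with $\eta=c\min(1,\sqrt{\log p/n})$. That covers bounded $\bar s$. It remains to obtain the term $(\bar s/n)^{k/2}$ when $d=\bar s-1$ is large.

Choose $\mathcal W\subset\{-1,1\}^d$ with $|\mathcal W|\ge e^{d/8}$ and Hamming distances at least $d/4$. Put $\theta_v=\mathbf 1+v/(8\sqrt n)$ for $v\in\mathcal W$. These points are separated by $\rho=\sqrt{d/n}/8$. Fix a matrix $G_0$ satisfying (16). Let $\tau=0$ for (ii) and $\tau=1$ for (iii). Under $P_v$, let

$$X_i\sim N\big(G_0(\tau,\theta_v',0)',I_q\big).$$

Let $L_v$ be the likelihood ratio of the sample with respect to the law $P_0$ in which $\theta_v$ is replaced by $\mathbf 1$. By (16), $E_0L_v^2\le e^{d/16}$. Averaging over independent random signs shows that there are signs $\sigma_v$ with

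$$E_0\Big(|\mathcal W|^{-1}\sum_v\sigma_vL_v\Big)^2\le e^{-d/16}.$$

By the Cauchy–Schwarz inequality, every rule $\hat\sigma\in\{-1,1\}$ then satisfies

$$\max_vP_v(\hat\sigma\ne\sigma_v)\ge\tfrac12\big(1-e^{-d/32}\big).\tag{18}$$

We now encode $\sigma_v$ in the first coefficient. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1/16]$ and to zero on $[1/4,\infty)$. With $\gamma=c\rho^k$, put

$$f(\theta)=\gamma\sum_{v:\sigma_v=1}\phi\big(\|\theta-\theta_v\|^2/\rho^2\big).$$

At most one summand is nonzero at any point. So for $j\le\ell+1$, the $j$th derivative of $f$ has norm at most $C\gamma\rho^{-j}$, whatever the dimension. Thus the derivatives up to order $\ell$ are bounded, and the $\ell$th is Hölder of order $k-\ell$ with a bounded constant. For small $c$, also $\|\nabla f\|\le1/2$.

Let $B_p$ be the ball of radius $3\sqrt{\bar s}$, and define

$$g(X,\beta)=G_0\big(\beta-f(\beta_2,\dots,\beta_{\bar s})e_1\big)-X.$$

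Under $P_v$ the true value is $\beta_0=(\tau+f(\theta_v),\theta_v',0)'$. Assumptions 1–4 follow from (16) and the bounds on $f$, with $\Omega=I$.

For (ii), we have $\eta\ge\gamma$, and $1\in A$ exactly when $\sigma_v=1$. So (18) proves the claim.

For (iii), $\nabla f(\theta_v)=0$ gives $V_{11}\le4$, while $\liminf\sqrt n\,\gamma>0$. Suppose an estimator of the first coefficient had the limit in Theorem 4(ii) along every sequence $v$. Comparing it with $1+\gamma/2$ would estimate $\sigma_v$ with a maximal error probability whose upper limit is below $1/2$. Since $d\to\infty$, this contradicts (18). Q.E.D.
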